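# Limits of Traffic Prediction for Energy-efficient EPON: a Lossless Protocol with the Fewest Transmission Pauses under Fixed Grants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OSMP-EO protocol of Dutta and Das lets an optical network unit (ONU) time its sleep by predicting its own traffic. We determine how much any protocol can gain from such a prediction. The setting has fixed grants, equal packets, per-slot energy accounting and an exact forecast of the next $w$ slots. The ONU must carry all traffic of a contracted burst size without loss, and it has $d$ packets of spare buffer.

We construct a protocol that, on every such input, pauses its transmission no more often than any other lossless protocol with the same forecast. Its long-run energy overhead is at most twice the optimum, given a fixed additional lookahead for selecting and leaving sleep modes. We then calculate the optimum at load $\rho<1$ in the limit of a large contracted burst size.

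- For stationary ergodic inter-arrival times of finite variance, the overhead is asymptotically that of pauses of length $(d+(1-\rho)w)/\rho$ as $w+d\to\infty$.
- For Poisson traffic, the best mean pause is found to within one polling cycle.
- For fractional Gaussian inter-arrival times with Hurst parameter $H\ge1/2$, a term proportional to $(w+d+1)^H$ is added to the pause length. When this length is at least three cycles, our upper and lower bounds agree up to a factor depending only on $H$.

## I. Introduction

Access networks draw most of the power used by the Internet, and in an Ethernet Passive Optical Network (EPON) the Optical Network Units (ONUs) are the main consumers [1]. An ONU saves energy through low power modes such as doze, fast sleep and deep sleep. A deeper mode costs more to leave, so the ONU should gather its idle time into a few long pauses. Packets accumulate during a pause, and the buffer that they occupy is no longer available for bursts. A traffic forecast eases this conflict by showing when the buffer will be needed.

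Sleep is scheduled either by the Optical Line Terminal or by the ONU itself. Among ONU-assisted protocols, the authors of [2] wake the ONU when its queue reaches a threshold, as in the classical $N$-policy [3]. In [1], Dutta and Das propose OSMP-EO, which wakes the ONU shortly before its buffer is predicted to reach a threshold. They analyze it for fixed grants, Poisson traffic and ideal prediction, and report similar simulation results for self-similar traffic. Prediction has also been applied to Energy Efficient Ethernet [4]. These works evaluate particular protocols. They do not bound what another protocol could achieve with the same forecast.

The closest work on guarantees is [5], where a device postpones its wake-up as far as an arrival curve and a backlog limit allow, using past arrivals only. In [6], schedules with lookahead are confined between two cumulative curves for the purpose of smoothing. When the whole input is known, schedules with the fewest gaps can be computed [7]. A finite window of future arrivals is studied for admission control in [8], [9] and for batching in [10]. To our knowledge, the optimum for lossless sleep with a finite forecast has not been determined.

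In this paper, we first show that every lossless protocol is confined to an explicit corridor whose upper edge can be computed from the forecast. Crossing this corridor greedily, as in the folklore algorithm for hitting intervals (see [7]), minimizes the number of pauses on every input (Theorem 1). As in the analysis of [1], grants are fixed, forecasts are exact, and traffic is up-stream and delay-insensitive.

We also calculate the optimum for stationary, Poisson and Gaussian self-similar traffic (Theorems 2–4). These calculations hold up to an explicit error that vanishes as the contracted burst size grows. The self-similar case reduces to estimating the records of a correlated Gaussian walk with drift. The idea of counting records against the mean growth of the maximum, with the help of positive association, comes from work on persistence probabilities [11]. Sharp persistence asymptotics have appeared recently [12], [13]. We do not use them, and we prove the estimates that we need directly.

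Section II describes the system and the protocol, and Section III proves its optimality. Section IV formulates the model for random traffic. The minimum overhead and the energy-efficiency are calculated in Sections V and VI. Section VII compares the results with OSMP-EO, and Section VIII concludes.

## II. Protocol description

In this section, we fix the traffic contract and the energy model and then describe the protocol.

**Table I. Definition of notations**

| Notation | Description |
|---|---|
| $c$ | Packets granted per polling cycle ($N_m^i$ in [1]) |
| $B$, $B_0$ | Buffer size and contracted burst size, $1\le B_0\le B$ |
| $d$ | Spare buffer, $B-B_0$ |
| $w$ | Forecast horizon in slots, $w\ge 0$ |
| $n$, $m$ | $n=w+d$ and $m=n+1$ |
| $t_j$ | First slot in which packet $j$ is available |
| $M_j$, $S_j$ | Unused slots before packet $j$ is sent, by the reference ONU and by a given protocol |
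| $\varphi(g)$ | Energy overhead of a pause of $g$ slots |
| $\rho$, $\delta$ | Load relative to the granted rate, and $\delta=1/\rho-1$ |

### A. Traffic contract

Each cycle grants the ONU $c$ *slots*, each of which can carry one packet. The time unit is $1/c$ of a cycle. Slot $s\ge1$ occurs at time $\theta_s$, where $\theta_s$ is strictly increasing and $s\le\theta_s\le s+c-1$. This allows the slots of a grant to be adjacent.

An input is an infinite sequence $1\le t_1\le t_2\le\cdots$. In each slot, arrivals join the buffer first, and then the oldest packet may be sent.

The *reference ONU* sends whenever it has a packet. It sends packet $j$ in slot $j+M_j$, where

$$M_j=\max_{1\le i\le j}(t_i-i),\qquad M_0=0.$$

Its unused slots are called *holes*, and $N_T$ denotes the number of holes up to slot $T$. An input is *conforming* if the reference never holds more than $B_0$ packets, that is, if

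$$t_{j+B_0}>j+M_j\quad\text{for all } j. \tag{1}$$

This is a leaky-bucket contract at the granted rate.

A protocol with horizon $w$ decides whether to send in slot $s$ from the arrivals up to slot $s+w$. It is *lossless* if it never holds more than $B$ packets on a conforming input. A randomized protocol must be lossless for every outcome of its coins. For $d=0$, the requirement is that the protocol carry every input that an always-on ONU with the same buffer carries.

### B. Energy model

A *pause* is a maximal run of unused slots. A used slot costs energy $P_1$, and a pause of $g$ slots costs $P_{ds}\,g+\varphi(g)$, where $P_{ds}$ is the deep sleep power. As in [1], the cost of each mode is affine in its duration. The cheapest mode therefore gives

$$\varphi(g)=\min\{(P_0-P_{ds})g,\; E_{fs}+(P_{fs}-P_{ds})g,\; E_{ds}\}.$$

Here $P_0$ is the power of an awake, dozing ONU and $P_{fs}$ is the fast sleep power. The wake-up energies $E_{fs}$ and $E_{ds}$ include the REPORT and GATE exchange.

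Our results hold for every concave nondecreasing $\varphi$ with $\varphi(0)=0$ and $0<\bar\varphi:=\sup\varphi<\infty$. The choice $\varphi(g)=\mathbf 1\{g>0\}$ counts pauses. Any such $\varphi$ is subadditive, and $f(g)=\varphi(g)/g$ satisfies

$$f(g)/\lambda\le f(\lambda g)\le f(g)\qquad(\lambda\ge1). \tag{2}$$

The *overhead* up to slot $T$ is the sum of $\varphi(g)$ over the pauses begun by then.

To pay only $\varphi(g)$, an ONU must select the right mode and start waking in time. Let $\beta$ slots exceed every wake-up time and the break-even time of deep sleep. Assume that no mode is cheapest for a pause shorter than its wake-up time. Then $\beta$ additional slots of forecast suffice, because they let the ONU compute its own next $\beta$ decisions. Our lower bounds grant this knowledge for free. Our upper bounds on energy are realized with a total lookahead of $w+\beta$.

### C. Gapless Wake-up Protocol (GWP)

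GWP sends in every slot until it finds its buffer empty, and then it pauses. Let $j$ be the next packet. GWP resumes in the first slot $s$ in which one of the following holds:

- **Rule 1.** The reference sends packet $j+n$ by slot $s+w$.
- **Rule 2.** Waiting one more slot would cause a visible overflow: $t_{k+B}\le s+1+k-j$ for some $k$ with $j\le k<j+w$.

Both rules use only the arrivals up to slot $s+w$. For $d=0$, Rule 1 says that the ONU resumes as soon as it can send $w+1$ packets without a gap.

## III. Optimality for arbitrary traffic

Fix a conforming input. A protocol sends packet $j$ in slot $j+S_j$, where $S_0=0$ and $S_j$ is nondecreasing. We number the protocol's unused slots, so that a pause just before packet $j$ is the interval $(S_{j-1},S_j]$. Define the nondecreasing sequence

$$U_j=\min\Big\{M_{j+n}+d,\ \min_{k\ge j}\,(t_{k+B}-k-1)\Big\}.$$

We first claim that $U_j$ limits every protocol.

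**Claim 1.** *Every lossless protocol with horizon $w$ satisfies $M_j\le S_j\le U_j$ for all $j$.*

*Proof.* For $i\le j$ we have $S_j\ge S_i\ge t_i-i$, which gives the lower bound. Packet $k$ must leave before packet $k+B$ arrives. Hence $S_j\le S_k\le t_{k+B}-k-1$ for $k\ge j$.

Now put $s=j+d+M_{j+n}$. The reference sends packet $j+n$ in slot $s+w$. Keep the input unchanged up to that slot. In the next slot, bring the total number of arrivals to $j+n+B_0$, and afterwards let one packet arrive per slot. The new input is conforming.

To avoid overflow on the new input, the protocol must send at least $j+n+B_0-B=j+w$ packets by slot $s+w$. It must therefore send at least $j$ packets by slot $s$. Its decisions up to slot $s$ are the same on both inputs, so $S_j\le M_{j+n}+d$. ∎

We next claim that GWP reaches this limit in every pause.

**Claim 2.** *GWP is lossless. It has $S_j=S_{j-1}$ if $M_j\le S_{j-1}$, and $S_j=U_j$ otherwise. If $w\le B_0$, then $U_j=M_{j+n}+d$.*

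*Proof.* Applying (1) to packet $k+d$ gives

$$t_{k+B}-k-1\ge M_{k+d}+d. \tag{3}$$

Thus $U_j\ge M_j$, and the terms with $k\ge j+w$ can be omitted from $U_j$. It follows that Rule 1 or Rule 2 holds exactly when $s\ge j+U_j$.

Assume inductively that $M_{j-1}\le S_{j-1}\le U_j$. Slot $j+S_{j-1}$ finds the buffer empty exactly when $t_j-j>S_{j-1}$, that is, when $M_j>S_{j-1}$. This proves the recursion, and in both cases $M_j\le S_j\le U_j$. So packet $j$ is sent no earlier than slot $t_j$ and before slot $t_{j+B}$.

Finally, let $w\le B_0$, $k\ge j$ and $i\le j+n$. We show that $t_{k+B}-k-1\ge t_i-i+d$. For $i\le k+d$, this follows from (3). Otherwise $k+d+1\le i\le k+B$, and it follows from $t_{k+B}\ge t_i$. ∎

Consequently, the $r$-th pause of GWP is the interval $(L_{r-1},L_r]$, where

$$L_0=0,\qquad i_r=\min\{i:M_i>L_{r-1}\},\qquad L_r=U_{i_r}. \tag{4}$$

It begins in slot $i_r+L_{r-1}$, which is hole number $L_{r-1}+1$.

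**Theorem 1.** *Let $\Pi$ be any lossless protocol with horizon $w$. On every conforming input and up to every slot $T$:*

*(a) GWP begins no more pauses than $\Pi$.*

*(b) The overhead of GWP is at most twice that of $\Pi$, plus $\bar\varphi$.*

*Proof.* Suppose that a pause $(S_{j-1},S_j]$ of $\Pi$ has $S_{j-1}\le L_{k-1}$. By Claim 1, $M_{j-1}\le L_{k-1}$, so $j\le i_k$ and $S_j\le U_{i_k}$. In short,

$$S_{j-1}\le L_{k-1}\ \Longrightarrow\ S_j\le L_k. \tag{5}$$

Let GWP begin $r\ge1$ pauses by slot $T$. Then $N_T>L_{r-1}$, and $\Pi$ leaves at least $N_T$ slots unused by slot $T$. By (5) and induction, the first $r-1$ pauses of $\Pi$ have total length at most $L_{r-1}$. So $\Pi$ has begun an $r$-th pause, which proves (a).

For (b), cut the pauses of $\Pi$ at the points $L_1,\dots,L_{r-1}$. By (5), each pause is cut at most once, so the overhead at most doubles. Each of the first $r-1$ pauses of GWP is a union of the resulting pieces, and merging pieces cannot increase the overhead. The last pause costs at most $\bar\varphi$. ∎

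## IV. Model formulation for random traffic

Let $(\xi_j)_{j\in\mathbb Z}$ be stationary and ergodic, with mean $1/\rho>1$ and finite variance. Packet $j$ arrives at time

$$\tau_j=\max_{0\le i\le j}(\xi_1+\dots+\xi_i),$$

and $t_j$ is the first slot $s$ with $\theta_s\ge\tau_j$. Nonnegative $\xi_j$ are simply the inter-arrival times. A negative value, which the Gaussian model permits, is deducted from the following ones.

Define $X_0=0$, $X_j-X_{j-1}=\xi_j-1/\rho$, and

$$Z_j=\delta j+X_j,\qquad R_j=\max_{-\infty<i\le j}Z_i,\qquad I_j=R_j-R_{j-1}.$$

Statements about sample paths below hold almost surely. By the ergodic theorem, $R_j$ is finite and $R_j/j\to\delta$. The sequence $I_j$ is stationary and ergodic with $0\le I_j\le|\xi_j-1|$. Hence $\mathbb E I_0=\delta$.

We have $i+Z_i\le\tau_i\le i+R_i$ and $\tau_i-c+1\le t_i$. Also $t_i<\tau_i+1$ if $\tau_i>0$, and $t_i=1$ otherwise. For all large $j$, the maximum $R_j$ is attained at a positive index, and then

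$$R_j-c+1\le M_j<R_j+1. \tag{6}$$

In particular, $\rho T+o(T)$ packets arrive and are sent by slot $T$, and $N_T\sim(1-\rho)T=\delta\rho T$.

Random traffic need not conform. A policer therefore discards each packet that would take the reference above $B_0$ packets, and the protocol must carry all the others. We first define the optimum for the unpoliced input and then bound the effect of the policer.

Call an interval $(a,b]$ of hole numbers *admissible* if $b\le M_{i+n}+d$, where $i$ is the first packet with $M_i>a$. Equivalently, either $b-a\le d$, or the reference sends at most $n$ packets between holes $a+1$ and $b-d$. Subintervals of admissible intervals are admissible.

Let $\Phi_T$ be the minimum of $\sum\varphi(b-a)$ over partitions of $(0,N_T]$ into admissible intervals. Let $r_T$ be the minimum number of parts. By the induction used in Theorem 1(a), $r_T$ is attained by the *greedy partition*, which is (4) with $U_j=M_{j+n}+d$, truncated at $N_T$. For the unpoliced input, put

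$$\Omega_L=\liminf_{T\to\infty}\frac{\Phi_T}{T},\qquad \bar g=\liminf_{T\to\infty}\frac{N_T}{r_T},\qquad \Omega_U=(1-\rho)f(\bar g).$$

Clearly $\bar g\ge1$. Lemma 2 below, applied with $\varphi(g)=\mathbf 1\{g>0\}$, shows that $\bar g$ is finite.

**Lemma 1.** *We have $\Omega_L\le\Omega_U$. Let $\varepsilon=\Pr\{R_0>B_0-c\}$, which tends to $0$ as $B_0\to\infty$. On the policed input, up to slot $T$ and apart from $o(T)$ terms:*

*(a) Every lossless protocol with horizon $w$ has at least $r_T-2\varepsilon T$ pauses and overhead at least $(\Omega_L-2\bar\varphi\varepsilon)T$.*

*(b) If $w\le B_0$, GWP has at most $r_T+2\varepsilon T$ pauses and overhead at most $(\Omega_U+3\bar\varphi\varepsilon)T$.*

*Proof.* The policed reference queue is never longer than the unpoliced one. So if packet $i$ is discarded, packet $i-B_0$ is still in the unpoliced queue, and $t_i\le i-B_0+M_i$. By (6) and $t_i\ge i+Z_i-c+1$, this implies $R_i-Z_i>B_0-c$. Hence at most $\varepsilon T+o(T)$ packets are discarded by slot $T$. Policing preserves every hole and turns at most that many used slots into holes.

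Changing one slot from used to unused, or back, changes $\Phi_T$ by at most $2\bar\varphi$ and $r_T$ by at most $2$. Indeed, we can split the interval spanning that slot and make any new hole a singleton.

By Claim 1, the pauses of a lossless protocol, truncated at the number of holes, form an admissible partition for the policed input. This proves (a). By Claim 2, GWP produces the greedy partition when $w\le B_0$, which gives the count in (b).

Now take a supporting line $\varphi(g)\le\alpha+\gamma g$ with equality at $\bar g$. It has $0\le\alpha,\gamma\le\bar\varphi$. Summing over the parts of the greedy partition gives

$$\Phi_T\le\alpha r_T+\gamma N_T\le\Omega_UT+o(T).$$

Policing adds at most $(2\alpha+\gamma)\varepsilon T+o(T)$ to the middle expression, and the unfinished pause adds at most $\bar\varphi$. ∎

## V. Calculation of the minimum overhead

By Lemma 1, as $B_0\to\infty$ the optimal overhead per slot lies between $\Omega_L$ and $\Omega_U$, and so does that of GWP. We now calculate these quantities for three traffic models.

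### A. Stationary traffic

Put $G_0=d+\delta n=\big(d+(1-\rho)w\big)/\rho$.

**Theorem 2.** *Fix $c$ and a traffic law as in Section IV. As $w+d\to\infty$, uniformly in $\varphi$, both $\Omega_L$ and $\Omega_U$ equal*

$$(1+o(1))\,(1-\rho)\,\frac{\varphi(G_0)}{G_0}.$$

The proof uses two bounds that hold for all $w$ and $d$. They involve the following quantities:

$$Y_j=\max_{j-m\le u\le v\le j+m}(X_v-X_u),\qquad y=\frac{\mathbb E[I_0Y_0]}{\delta},\qquad V=\max_{0\le u,v\le 2m}|X_v-X_u|,$$

$$q(u,x)=\Pr\{Z_j>R_{j-1}-x\text{ for some }1\le j\le u\}.$$

**Lemma 2.** *For every $K\ge\delta m$,*

$$\Omega_L\ge\frac{(1-\rho)\,f(d+c+K)}{1+y/K}.$$

*Proof.* Put $G=d+c+K$ and take any admissible partition of $(0,N_T]$. The parts that start before (6) becomes valid contribute $O(1)$ to the sums below.

Consider any other part $(a,b]$ of length $g>G$, and let $i$ be the first packet with $M_i>a$. Its *core* is the real interval $(a+c-1,\,b-d-1]$, of length $\ell=g-d-c>K$. By (6), the core lies in $(R_{i-1},R_{i+n}]$. Hence, for every $j\in[i,i+n]$,

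$$\ell\le\max_{i\le v\le i+n}(Z_v-Z_{i-1})\le\delta m+Y_j.$$

Thus $g-G=\ell-K\le Y_j$ whenever $(R_{j-1},R_j]$ meets the core. Also $g\le\ell G/K$, because $\ell>K$.

The cores are disjoint, and $(R_{j-1},R_j]$ has length $I_j$. Summing over the parts and using the ergodic theorem, we get

$$\sum g\,(g-G)^+\le\frac GK\sum_{1\le j\le\rho T+o(T)}I_jY_j+O(1)=\frac{Gy}{K}N_T+o(T).$$

Therefore $\sum g\max(g,G)\le G(1+y/K)N_T+o(T)$.

Concavity and monotonicity give $\varphi(g)\ge\varphi(G)\,g/\max(g,G)$. By the Cauchy–Schwarz inequality,

$$\sum\varphi(g)\ge\frac{\varphi(G)\,N_T^2}{\sum g\max(g,G)}.$$

Dividing by $T$ proves the lemma. ∎

**Lemma 3.**

$$\bar g\ge\max\Big\{d+1,\ \ \frac{\delta m}{q(m,c)},\ \ \frac{G_0-c}{1+\mathbb EV/(\delta m)}\Big\}.$$

*Proof.* In the greedy partition, $L_r\ge M_{i_r}+d\ge L_{r-1}+d+1$. This gives the first bound.

Since $L_r\ge M_{i_r+n}$, we have $i_{r+1}\ge i_r+m$. Divide the packets into consecutive blocks of $m$. Each block contains at most one $i_r$, and $N_T/(\delta m)+o(T)$ blocks are involved up to slot $T$.

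Let $i=i_r$ be large. Since $M_i>M_{i-1}$, we have $M_i=t_i-i$ and $t_i>t_{i-1}$. So $\tau_i>\tau_{i-1}$, which forces $\tau_i=i+Z_i$. Using (6),

$$Z_i>M_i-1\ge L_{r-1}\ge M_{i-1}>R_{i-1}-c. \tag{7}$$

The long-run fraction of blocks containing an index with $Z_i>R_{i-1}-c$ is $q(m,c)$. This gives the second bound.

Finally, (6) and (7) give

$$L_r-L_{r-1}\ge d-c+Z_{i+n}-Z_i=G_0-c+X_{i+n}-X_i.$$

The last difference is at least $-V'$, where $V'$ is the copy of $V$ on the block of $i$ and the next block. Summing over $r$ yields

$$N_T\ge r_T(G_0-c)-\frac{N_T\,\mathbb EV}{\delta m}-o(T),$$

which gives the third bound. ∎

*Proof of Theorem 2.* By the ergodic theorem, $V/m\to0$. Moreover, $V/m\le4\sup_{k\ge1}|X_k|/k$, which is square integrable by the $L^2$ maximal ergodic inequality. Hence $\|V\|_2=o(m)$.

Since $Y_0$ is bounded by a shifted copy of $V$, we get $y\le\|I_0\|_2\|V\|_2/\delta=o(m)$. Now apply Lemma 2 with $K=\delta m$, the last bound of Lemma 3, and (2), noting that $G_0\to\infty$. ∎

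### B. Poisson traffic

For Poisson traffic, the mean pause can be calculated at every horizon. Let $\Gamma_k$ be a sum of $k$ independent exponential variables of rate $\rho$, and put

$$G_P=\frac{1+d+(1-\rho)w}{\rho}+\sum_{k=1}^{w+d}\frac{\mathbb E(k-\Gamma_k)^+}{k}.$$

**Theorem 3.** *For Poisson arrivals of rate $\rho<1$, every limit point of $N_T/r_T$ lies within $c$ of $G_P$. Moreover, $\varepsilon\le e^{-2(1-\rho)(B_0-c)}$. Consequently, in the long run:*

*(a) Every lossless protocol with horizon $w$ has at least $(1-\rho)/(G_P+c)-2\varepsilon$ pauses per slot.*

*(b) If $w\le B_0$ and $G_P>c$, GWP has at most $(1-\rho)/(G_P-c)+2\varepsilon$ pauses per slot.*

*Proof.* In the greedy partition, let $s_r=i_r+L_{r-1}$ be the slot of hole $L_{r-1}+1$. Exactly $i_r-1$ packets have arrived by time $\theta_{s_r}$. The value $L_r$ is known once packet $i_r+n$ has arrived, which happens before slot $s_{r+1}$. By induction, the times $\theta_{s_r}$ are stopping times of the arrival process. By the strong Markov property, the variables

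$$A_r=\max_{0\le k\le n}(\tau_{i_r+k}-\theta_{s_r}-k)$$

are independent and identically distributed, with mean $1/\rho+\mathbb E\max_{0\le k\le n}Z_k$.

Since $M_{i_r}>M_{i_r-1}$,

$$L_r-L_{r-1}=d+\max_{0\le k\le n}(t_{i_r+k}-s_r-k).$$

This differs from $d+A_r$ by at most $c$, because $t_j-\tau_j\in[1-c,1)$ and $\theta_s-s\in[0,c-1]$.

For a random walk with integrable steps, the Kac–Spitzer identity [14] states that

$$\mathbb E\max_{0\le k\le n}Z_k=\sum_{k=1}^n\frac{\mathbb EZ_k^+}{k}.$$

Here $\mathbb EZ_k^+=\delta k+\mathbb E(k-\Gamma_k)^+$, so $d+\mathbb EA_r=G_P$. The strong law of large numbers proves the first statement.

For $\vartheta=2(1-\rho)$, we have $(e^\vartheta-1)/\vartheta\le1/(1-\vartheta/2)=1/\rho$. Hence $\mathbb Ee^{\vartheta(1-\xi_0)}\le1$, and $(e^{\vartheta Z_{-k}})_{k\ge0}$ is a supermartingale. Its maximal inequality bounds $\varepsilon$; this is Kingman's argument. Lemma 1 then gives (a) and (b). ∎

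### C. Self-similar traffic

Let $X_j=\sigma B_H(j)$, where $\sigma>0$ and $B_H$ is a standard two-sided fractional Brownian motion. The sequence $\xi_j$ is then fractional Gaussian noise, which is stationary and ergodic. Put $K_u=\delta u+\sigma u^H$.

**Theorem 4.** *For each $H\in[1/2,1)$ there is a constant $C_H$ with the following property. For all $\rho<1$, $\sigma$, $c$, $w$, $d$ and $\varphi$, if*

$$G:=d+\delta m+\sigma m^H\ge3c,$$

*then*

$$\frac{1-\rho}{C_H}\cdot\frac{\varphi(G)}{G}\ \le\ \Omega_L\ \le\ \Omega_U\ \le\ C_H(1-\rho)\,\frac{\varphi(G)}{G}.$$

The difficulty is uniformity as $\delta\to0$, where the bound on $y$ used for Theorem 2 is too weak. We calculate the required bounds on $q$ and $y$ in Lemmas 4 and 5, using two facts about a Gaussian vector $\xi$.

- *Association* [15]. If all covariances are nonnegative, then any two coordinatewise nondecreasing, square integrable functions of $\xi$ have nonnegative covariance. We call such functions, and the events that they indicate, *increasing*.
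- *Integration by parts.* If $F$ is Lipschitz and $D$ is linear in $\xi$, then $\operatorname{Cov}(F(\xi),D)=\sum_i\mathbb E[\partial_iF]\operatorname{Cov}(\xi_i,D)$.

For $H\ge1/2$, the covariances of $(\xi_j)$ are nonnegative. Their sum telescopes:

$$\sum_{|i|<u}\operatorname{Cov}(\xi_0,\xi_i)=\sigma^2\big(u^{2H}-(u-1)^{2H}\big)\le2\sigma^2u^{2H-1}. \tag{8}$$

The variables below involve the infinite past only through maxima of $Z_i$. Restricting these maxima to $i\ge-\nu$ changes nothing once $\nu$ is large. Association therefore extends to them by dominated convergence.

Write $\mu=\mathbb E\max_{0\le t\le1}|B_H(t)|$, which is finite.

**Lemma 4.** *There is $p>0$, depending only on $H$, such that for all integers $u\ge1$ and $0\le x<K_u$,*

$$q(u,x)\le\frac{2\delta u}{p\,(K_u-x)}.$$

*Proof.* The event defining $q(u,x)$ says that, for some $j\in[1,u]$, we have $Z_j-Z_i>-x$ for all $i<j$. It is increasing. So are the events

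$$\{X_u-X_j\ge-2\mu\sigma u^H\text{ for all }1\le j\le u\}\quad\text{and}\quad\{X_{2u}-X_u\ge(2\mu+1)\sigma u^H\}.$$

The first has probability at least $1/2$, by self-similarity and Markov's inequality. The second has a positive probability $2p$ depending only on $H$. By association, all three occur together with probability at least $p\,q(u,x)$.

When they do, $R_{2u}\ge Z_{2u}\ge Z_j+K_u>R_0+K_u-x$. Since $R_{2u}-R_0$ is nonnegative with mean $2\delta u$, the lemma follows. ∎

**Lemma 5.** *We have $y\le C\sigma m^H$, where $C$ depends only on $H$.*

*Proof.* Put $D=X_m-X_{-m}$. Both

$$I_0=\Big(\min_{k\ge1}(Z_0-Z_{-k})\Big)^+\quad\text{and}\quad D-Y_0=\min_{-m\le u\le v\le m}\big[(X_u-X_{-m})+(X_m-X_v)\big]$$

are increasing. Association gives $\operatorname{Cov}(I_0,Y_0)\le\operatorname{Cov}(I_0,D)$. Also $\mathbb EY_0\le\mathbb EV\le4\mu\sigma m^H$. Hence

$$y\le4\mu\sigma m^H+\operatorname{Cov}(I_0,D)/\delta. \tag{9}$$

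Let $\kappa$ be the almost surely unique $k\ge1$ that maximizes $Z_{-k}$, and let $\pi_k=\Pr\{I_0>0,\ \kappa=k\}$. On this event, the gradient of $I_0$ is the indicator of the coordinates $-k+1,\dots,0$. Integration by parts gives

$$\operatorname{Cov}(I_0,D)=\sum_{k\ge1}\pi_k\operatorname{Cov}(X_0-X_{-k},D). \tag{10}$$

The $k$-th covariance sums a $k\times2m$ array of covariances whose lags are smaller than $k+m$. Applying (8) to its rows or to its columns,

$$0\le\operatorname{Cov}(X_0-X_{-k},D)\le2\sigma^2\min(k,2m)\,(k+m)^{2H-1}. \tag{11}$$

To justify (10), first restrict the minimum in $I_0$ to $k\le\nu$, and then let $\nu\to\infty$. The restricted minimizer is at most $\kappa$. Further, $\kappa$ has all moments, because

$$\Pr\{\kappa=k\}\le\Pr\{Z_{-k}\ge Z_{-1}\}\le\exp\!\big(-\delta^2(k-1)^{2-2H}/(2\sigma^2)\big).$$

So (11) permits dominated convergence.

We now relate $\pi_k$ to Lemma 4. The probability that $j$ is the first positive index with $I_j>0$ is $\sum_{k\ge j}\pi_k$. Summing over $1\le j\le u$,

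$$\sum_{k\ge1}\pi_k\min(k,u)=q(u,0)\le\frac{2\delta u^{1-H}}{p\sigma}. \tag{12}$$

Split the sum (10) into groups $h=0,1,2,\dots$, and write $u=2^hm$. Group $0$ contains $k\le m$, and group $h\ge1$ contains $u/2<k\le u$. In group $h$,

$$\min(k,2m)\le4\cdot2^{-h}k\qquad\text{and}\qquad(k+m)^{2H-1}\le2u^{2H-1}.$$

By (11) and (12), this group contributes at most

$$16\sigma^2\,2^{-h}u^{2H-1}\cdot\frac{2\delta u^{1-H}}{p\sigma}=\frac{32}{p}\,\delta\sigma m^H\,2^{-h(1-H)}.$$

The sum over $h$ converges because $H<1$. Substituting it in (9) proves the lemma. ∎

*Proof of Theorem 4.* Apply Lemma 2 with $K=K_m$. By Lemma 5, $y/K\le C$. Also $d+c+K\le4G/3$. With (2), this gives the lower bound.

For the upper bound, suppose first that $K_m\ge2c$. Lemmas 3 and 4 give $\bar g\ge\max(d,\,pK_m/4)\ge pG/8$. If instead $K_m<2c$, then $d>c>K_m/2$, so $\bar g\ge d\ge G/3$. In both cases, (2) gives the upper bound. ∎

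## VI. Calculation of the best energy-efficiency

Every lossless protocol sends the same packets, so protocols differ only in their overhead. As in [1], we measure energy-efficiency against an ONU that always draws the full power $P_{on}$. By Lemma 1, in the limit $B_0\to\infty$ the best energy-efficiency $\eta^*$ satisfies

$$\eta_0-\frac{\Omega_U}{P_{on}}\le\eta^*\le\eta_0-\frac{\Omega_L}{P_{on}},\qquad \eta_0=1-\frac{\rho P_1+(1-\rho)P_{ds}}{P_{on}}.$$

GWP achieves at least the left-hand side. The value $\eta_0$ is that of an ONU that enters and leaves deep sleep for free. Theorems 2 and 4 thus give the part of the gap to $\eta_0$ that no lossless protocol with horizon $w$ can close.

## VII. Results and discussion

### A. Comparison with OSMP-EO

Consider the validation setting of [1] with 16 ONUs, $c=5$, $B=100$ and a threshold of 40 packets. A cycle lasts about 1 ms, and a sleeping ONU takes a decision every 0.5 ms. On light, evenly spaced traffic, OSMP-EO wakes once per 40 packets.

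Now let it sleep on 39 packets that arrived sparsely, and let the 40th start a burst that fills the reference. By the rule of [1], the ONU becomes ready less than three cycles before that packet, so it sends at most 15 packets beforehand. It is then at least 24 packets behind the reference, and it cannot catch up while the reference is busy. Thus OSMP-EO is not lossless for any $B_0>76$, even with ideal prediction. Raising its threshold to 100 lowers this limit to 16.

Take GWP with $B_0=100$, $d=0$ and $w=100$. It carries the full burst size of 100. It also sends at least 101 packets between consecutive pauses on every conforming input, since $i_{r+1}\ge i_r+m$. On the light traffic above, it therefore wakes about 2.5 times less often. By Theorem 1, no protocol with the same guarantee and horizon pauses less often.

This horizon is about 20 ms, apart from the allowance $\beta$ of Section II-B. For comparison, the deep sleep test of [1] looks about 33 ms ahead with these parameters.

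### B. Applicability of the Poisson analysis to self-similar traffic

The simulations in [1] suggest that the Poisson analysis also describes self-similar traffic. Theorem 2 proves the corresponding statement for the optimum at long horizons, since $G_0$ depends on the traffic only through $\rho$.

The statement is not uniform in the load. Let $d=0$, let $w$ be large, and let $\rho\to1$ after $B_0\to\infty$. For Poisson traffic,

$$G_P\to1+\sum_{k=1}^w\frac{k^ke^{-k}}{k!}\sim\sqrt{2w/\pi}.$$

For fractional Gaussian traffic with the same inter-arrival variance, Theorem 4 gives a mean pause of order $w^H$. The two optimal pause rates differ by a factor of order $w^{H-1/2}$, which is unbounded when $H>1/2$.

### C. Design insights

By Theorem 2, one slot of forecast is asymptotically worth $1-\rho$ packets of spare buffer.

Theorem 4 shows how long a forecast must be. Take a single sleep mode with break-even time $\beta$, so that $\varphi(g)=\bar\varphi\min(1,g/\beta)$. Relative to never sleeping, the best overhead is of order $\min(1,\beta/G)$. Within the range of Theorem 4 and with no spare buffer, reducing the overhead by a large factor $x$ therefore requires $w+1$ to be at least of order

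$$\min\Big\{\frac{x\beta}{\delta},\ \Big(\frac{x\beta}{\sigma}\Big)^{1/H}\Big\}.$$

This order also suffices. Near full load, it is quadratic in the break-even time for $H=1/2$ and grows as $\beta^{1.25}$ for $H=0.8$. The wake-up cost, whose duration has little effect on OSMP-EO [1], thus determines how far ahead a lossless ONU must see.

## VIII. Conclusion

In this paper, we bounded what an exact, finite forecast can achieve for a lossless ONU with fixed grants. GWP has the fewest pauses on every conforming input. For a large contracted burst size, its overhead is asymptotically optimal for stationary ergodic traffic of finite variance. For Gaussian self-similar traffic, the optimal overhead is determined up to a constant factor by the pause length $d+\delta m+\sigma m^H$, once this is at least three cycles. We have not determined the best constants in Theorems 1(b) and 4. Variable grants, and matching protocols for inexact forecasts, remain open.
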